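\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{array}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Wset}{\mathcal{W}}

\title{Which Nonlinear Energy Storage Models\\ Can Be Made Convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal operation of an energy storage system whose losses and rate limits may depend nonlinearly on its power and its state-of-charge. We determine exactly which such models can be made convex. If arbitrage at positive prices never has a spurious local minimum, then a single increasing transformation of the state-of-charge turns every scheduling problem with a convex nondecreasing cost into a convex program. For every other model, scheduling with such costs is NP-hard, even approximately. This dichotomy requires no smoothness. We also show how to find the transformation. In the absence of self-discharge it must be the stored energy, and for smooth models with constant power ratings it is characterized by a linear matrix inequality. In particular, a battery with a nondecreasing open-circuit voltage and a constant internal resistance can be made convex if and only if its voltage is concave in its charge.
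\end{abstract}

\section{Introduction} \label{sec:introduction}

The efficiency of an energy storage system usually depends on how full it is. The voltage of a battery varies with its charge, and the head of a pumped hydro plant varies with the volume of water stored. These effects make the storage dynamics nonlinear, and they are often represented using integer variables \cite{wang2021,zheng2022}. Large dispatch problems and electricity markets, however, rely on convex models. It is therefore important to know which nonlinearities are compatible with convexity.

Most of the existing theory concerns the model with constant charging and discharging efficiencies. For that model, there are conditions under which a convex relaxation is exact \cite{li2018,garifi2020,prat2025,liu2026}, and valid inequalities that tighten the relaxation \cite{elgersma2024,morales2025}. Al Taha and Bitar \cite{altaha2024}, extending a result in \cite{hashmi2019}, take a different route. They invert the dynamics and use the energy profile as the only decision variable. This makes the feasible set convex, and it preserves the convexity of a broad class of costs. Their work shows that the nonconvexity of a storage model may be an artifact of the variables in which it is written.

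For nonlinear models, several sufficient conditions for convexity are known. Murgovski \textit{et al.} \cite{murgovski2012} use the stored energy as the state variable to obtain convex models of capacitors, and of batteries whose voltage is affine in the charge. Haessig \cite{haessig2021} describes families of loss functions that are jointly convex in power and energy. Chen and Tong \cite{chen2022} convexify state-dependent market bids by imposing a constant-ratio condition on them. When such a condition fails, these results do not say whether some other choice of variables would succeed.

A similar gap appears in the literature on hidden convexity, where a convex reformulation is used to rule out spurious local minima \cite{fatkhullin2024,zheng2024}. The converse implication is false for general optimization problems. Two results point in the converse direction. Chandrasekaran \textit{et al.} \cite{chandrasekaran2025} deduce the concavity of an optimal value function from a topological property of the Lagrangian optimizers. Debreu and Koopmans \cite{debreu1982} show that, in a quasiconvex sum of nonconstant functions of separate variables, all but at most one of the terms are convex. Neither result yields a change of variables for a storage model.

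\subsection{Main contributions}

In this paper, we study time-invariant storage models with a scalar state, assuming only continuity, monotonicity, and the ability to fill and empty the device in finite time. Costs are convex and nondecreasing in the power drawn from the grid.

Our main result (Thm.~\ref{thm:main}) is that the converse implication holds for these models. If arbitrage problems have no spurious local minima, then there is an increasing function $h$ such that the substitution $z_t=h(x_t)$, where $x_t$ is the state-of-charge, yields an exact convex reformulation of every scheduling problem. The same function works for all horizons, initial states, state-of-charge limits, and costs. Consequently, more elaborate reformulations, which may add variables, couple time periods, or depend on the problem data, cannot convexify any further models.

We then prove that, for \emph{each} model that admits no such function, scheduling is NP-hard to approximate (Thm.~\ref{thm:hard}). This holds for a single unit, and also for a fleet of identical units over a fixed horizon.

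Finally, we provide tests that can be checked a priori (Thms.~\ref{thm:energy} and \ref{thm:lmi}). They give necessary and sufficient conditions in closed form for equivalent-circuit batteries, state-dependent efficiencies, and pumped hydro plants. They also show that, under self-discharge, the right variable need not be the stored energy.

\subsubsection*{Organization}
Section~\ref{sec:formulation} describes the storage models. Section~\ref{sec:reformulation} characterizes those that can be made convex, and Section~\ref{sec:hardness} establishes the hardness of the others. Section~\ref{sec:tests} contains the tests and their applications, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $v^+:=\max\{0,v\}$ and $v^-:=\min\{0,v\}$. For vectors, the maximum and the order $\preceq$ are taken element-wise. For a symmetric matrix, $M\succeq0$ means that $M$ is positive semidefinite. Convex functions may take the value $+\infty$.

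\section{Problem Formulation} \label{sec:formulation}

In this section, we introduce a general model of an energy storage system (ESS), and specify what we mean by a convex reformulation.

Time is divided into periods of length $\Delta>0$. The state-of-charge $x_t$ lies in an interval $X=[a,b]$ with $a<b$, and may be measured in any unit. From a state $x$, the ESS can move in one period to any state between $\alpha(x)$ and $\beta(x)$, where $\alpha,\beta:X\to X$. The set of admissible transitions is
\begin{align*}
D:=\{(x,y)\in X^2 \mid \alpha(x)\le y\le \beta(x)\}.
\end{align*}
The transition $(x,y)\in D$ draws power $g(x,y)$ from the grid, with negative values representing discharge. A \emph{storage model} is a triple $(\alpha,\beta,g)$ with the following properties.
\begin{enumerate}[({A}1)]
\item The maps $\alpha$ and $\beta$ are continuous and nondecreasing, and their iterates satisfy $\alpha^N(b)=a$ and $\beta^N(a)=b$ for some integer $N$.
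\item The function $g$ is continuous on $D$, strictly decreasing in $x$, and strictly increasing in $y$.
\item The function $x\mapsto g(x,\alpha(x))$ is nonincreasing.
\end{enumerate}
In words, the ESS can be emptied or filled in $N$ periods, storing more requires more power, and a fuller ESS can deliver at least as much power as an emptier one.

If $\alpha(x)\ge x$, then the iterates of $b$ never fall below $x$. Hence (A1) implies that $\alpha(x)<x$ for all $x>a$. It also implies that $\alpha=a$ near $a$, since some point above $a$ is mapped to $a$. The symmetric statements hold for $\beta$. In particular, $\alpha<\beta$, and $D$ contains a neighborhood of the diagonal in $X^2$.

As an example, the model in \cite{altaha2024} has $g(x,y)=\psi((y-\lambda x)/\Delta)$, where $\lambda,\eta^c,\eta^d\in(0,1]$ and
\begin{align} \label{eq:psi}
\psi(v):=(1/\eta^c)\,v^+ + \eta^d\, v^- .
\end{align}
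It satisfies (A1)--(A3) if its power limits are positive constants and the charger can overcome the leakage.

Given a storage model, we study the optimization problem
\begin{align}
\nonumber \text{minimize} & \ \ c(u)\\
\label{eq:opt} \text{subject to} & \ \ (x_t,x_{t+1})\in D, \quad t=0,\dots,T-1,\\
\nonumber & \ \ u_t=g(x_t,x_{t+1}), \quad t=0,\dots,T-1,\\
\nonumber & \ \ \underline{x}\preceq x\preceq\overline{x},
\end{align}
in the variables $x=(x_1,\dots,x_T)$ and $u=(u_0,\dots,u_{T-1})$. An \emph{instance} consists of a horizon $T$, an initial state $x_0\in X$, limits $\underline{x},\overline{x}\in X^T$, and a cost $c:\Rset^T\to\Rset$ that is convex and nondecreasing in each argument. We only consider feasible instances. An \emph{arbitrage problem} is an instance in which $c(u)=p^\top u$ with strictly positive prices $p$, and $[\underline{x}_t,\overline{x}_t]=X$ for all $t$.

Let $\Xset$ and $\Uset$ denote the sets of feasible state and power profiles, and let $u(x)$ be the power profile induced by $x\in\Xset$. The set $\Xset$ is compact, and the map $x\mapsto u(x)$ is continuous and injective. It is thus a homeomorphism onto $\Uset$, and local minima are the same in both sets of variables. A local minimum is \emph{spurious} if it is not global.

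\begin{defn} \label{def:reform}
A \emph{convex reformulation} of an instance consists of a convex set $C$ of any finite dimension, a convex function $\hat c:C\to\Rset$, and a continuous map $\Phi$ from $C$ onto $\Xset$ such that
\begin{align*}
c(u(x))=\min\{\hat c(z)\mid z\in C,\ \Phi(z)=x\}\quad\text{for all }x\in\Xset.
\end{align*}
\end{defn}
This definition covers all continuous changes of variables, as well as extended formulations and relaxations from which a schedule can be recovered continuously at no extra cost.

\section{Convex Reformulation} \label{sec:reformulation}

In this section, we show that a storage model admits convex reformulations if and only if it admits one of a particularly simple kind. To describe it, we define
\begin{align*}
G(x,y):=\begin{cases} g(x,\max\{y,\alpha(x)\}), & y\le\beta(x),\\ +\infty, & y>\beta(x),\end{cases}
\end{align*}
for $x,y\in X$. This is the least power needed to move from $x$ to a state no lower than $y$. The function $G$ is lower semicontinuous and nondecreasing in $y$. It is also nonincreasing in $x$. Indeed, as $x$ increases, $G(x,y)$ passes in order through the regimes $+\infty$, $g(x,y)$, and $g(x,\alpha(x))$, some of which may be absent. The last two are nonincreasing by (A2) and (A3), and they agree where $\alpha(x)=y$.

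\begin{defn} \label{def:scale}
A \emph{scale} is a continuous and strictly increasing function $h:X\to\Rset$. A function $f$ on a subinterval of $X$ is \emph{$h$-convex} (resp. \emph{$h$-concave}) if $f\circ h^{-1}$ is convex (resp. concave). The scale $h$ \emph{convexifies} the storage model if
\begin{align*}
G_h(z,z'):=G\big(h^{-1}(z),h^{-1}(z')\big)
\end{align*}
is jointly convex on $h(X)^2$. The model is \emph{convexifiable} if such a scale exists.
\end{defn}

We first verify that a convexifying scale yields an exact reformulation. For $t=T-1,\dots,1$, replace $\overline{x}_t$ by the largest $x\le\overline{x}_t$ such that $\alpha(x)\le\overline{x}_{t+1}$. This removes no feasible profile. Setting $\overline{x}_0:=x_0$, we may therefore assume that
\begin{align} \label{eq:tight}
\alpha(\overline{x}_t)\le\overline{x}_{t+1},\quad t=0,\dots,T-1.
\end{align}
Let $z_0:=h(x_0)$ and $\hat u_t(z):=G_h(z_t,z_{t+1})$, and consider the problem
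\begin{align}
\nonumber \text{minimize} & \ \ \hat c(z):=c(\hat u(z))\\
\label{eq:reform} \text{subject to} & \ \ h(\underline{x}_t)\le z_t\le h(\overline{x}_t),\quad t=1,\dots,T,\\
\nonumber & \ \ \hat u_t(z)<\infty,\quad t=0,\dots,T-1.
\end{align}
Let $C$ be its feasible set. For $z\in C$, define the profile $x=\Phi(z)$ recursively by $x_{t+1}:=\max\{h^{-1}(z_{t+1}),\alpha(x_t)\}$. The next result rests on the familiar argument that wasting energy cannot lower a nondecreasing cost \cite{murgovski2012,haessig2021}.

\begin{thm} \label{thm:reform}
If $h$ convexifies the storage model, then $(C,\hat c,\Phi)$ is a convex reformulation of problem \eqref{eq:opt}, and the set $\Uset+\Rset^T_+$ is convex.
\end{thm}

\begin{proof}
Each $\hat u_t$ is convex, and $c$ is convex and nondecreasing, so $C$ and $\hat c$ are convex. The map $\Phi$ is continuous. Let $z\in C$, $y_t:=h^{-1}(z_t)$, and $x:=\Phi(z)$. By \eqref{eq:tight} and induction, $y_t\le x_t\le\overline{x}_t$. Since $y_{t+1}\le\beta(y_t)\le\beta(x_t)$, we have $(x_t,x_{t+1})\in D$. Hence $x\in\Xset$, and
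\begin{align*}
u_t(x)=G(x_t,y_{t+1})\le G(y_t,y_{t+1})=\hat u_t(z).
\end{align*}
Conversely, if $x\in\Xset$ and $z_t:=h(x_t)$, then $z\in C$, $\Phi(z)=x$, and $\hat u(z)=u(x)$. This proves the first claim. It also shows that $\Uset+\Rset_+^T$ is the projection of the convex set $\{(z,v)\mid z\in C,\ \hat u(z)\preceq v\}$.
\end{proof}

To prove a converse, we must construct a scale. We will build it from the value functions of arbitrage problems. Let $W_q(x)$ be the largest revenue $-q^\top u$ in the arbitrage problem with prices $q$ and initial state $x$. Let $\Wset$ be the family of all functions $W_q$, where $q$ is any positive price vector of length at least $N$.

\begin{lem} \label{lem:value}
Every $W\in\Wset$ is a scale. Moreover, for every $W\in\Wset$ and $\kappa>0$, the family $\Wset$ contains the function
\begin{align} \label{eq:bellman}
W^\kappa(x):=\max_{y\in X}\,\{\kappa W(y)-G(x,y)\}.
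\end{align}
\end{lem}

\begin{proof}
The continuity of $W=W_q$ follows from the Bellman recursion and the continuity of $\alpha$, $\beta$, and $g$. Let $x_0<x_0'$, let $x$ be an optimal profile starting from $x_0$, and define $x'_{t+1}:=\max\{x_{t+1},\alpha(x'_t)\}$. By induction, $x'_t=\max\{x_t,\alpha^t(x'_0)\}$. The profile $x'$ is feasible from $x_0'$, and its powers satisfy $u'_t=G(x'_t,x_{t+1})\le u_t$. Since $x'_N=x_N$, there is a period $t$ with $x'_t>x_t$ and $x'_{t+1}=x_{t+1}$. In that period, $u'_t<u_t$ by (A2). Thus $W(x_0')>W(x_0)$.

Because $W$ is increasing, the maximum in \eqref{eq:bellman} may be restricted to $y\in[\alpha(x),\beta(x)]$, where $G=g$. Hence $W^\kappa$ is the value function for the price vector $(1,\kappa q)$.
\end{proof}

The next lemma extracts the only consequence of the absence of spurious local minima that we will use.

\begin{lem} \label{lem:bad}
Suppose that $g(x_0,\cdot)$ is not $W$-convex on $[\alpha(x_0),\beta(x_0)]$ for some $x_0\in X$ and $W\in\Wset$. Then some arbitrage problem has a disconnected set of optimal solutions, and some arbitrage problem has a spurious local minimum.
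\end{lem}

\begin{proof}
Write $W=W_q$ and $\varphi(s):=g(x_0,W^{-1}(s))$. The function $\varphi$ is continuous, strictly increasing, and not convex. Its convex envelope therefore lies strictly below it on some interval $(s_0,s_1)$, is affine there, and agrees with it at $s_0$ and $s_1$. Let $\kappa>0$ be the slope of this affine piece. Then $\varphi(s)-\kappa s$ attains its minimum value $\mu$ at $s_0$ and $s_1$, and nowhere in between.

For $0\le\epsilon<\kappa$, consider the arbitrage problem with initial state $x_0$ and prices $(1,(\kappa-\epsilon)q)$. The least cost of a profile with $W(x_1)=s$ is $\varphi_\epsilon(s):=\varphi(s)-\kappa s+\epsilon s$. For $\epsilon=0$, the continuous map $x\mapsto W(x_1)$ sends the optimal set onto a set that is not an interval. This proves the first claim.

Now fix $s^*\in(s_0,s_1)$, and take $\epsilon>0$ so small that $\varphi_\epsilon(s_1)<\varphi_\epsilon(s^*)$. A profile of least cost among those with $W(x_1)\ge s^*$ then satisfies $W(x_1)>s^*$, so it is a local minimum. Its cost exceeds $\mu+\epsilon s_0=\varphi_\epsilon(s_0)$, so it is spurious.
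\end{proof}

Scales are partially ordered by relative convexity \cite{pratt1964}. We will need a least upper bound in this order. The idea is that of Debreu's least concave utility function \cite{debreu1976}. We give a direct proof, since only local upper bounds are available here.

\begin{lem} \label{lem:sup}
Suppose that every point of $X$ has a neighborhood $J$ in $X$, which is an interval, and a continuous and strictly increasing function $f:J\to\Rset$ that is $W$-convex for all $W\in\Wset$. Then there is a scale $h$ with the following properties.
\begin{enumerate}[(i)]
\item Every $W\in\Wset$ is $h$-concave.
\item If $Q:X\to\Rset$ is continuous, nondecreasing, and $W$-convex for all $W\in\Wset$, then $Q$ is $h$-convex.
\end{enumerate}
\end{lem}

\begin{proof}
The statement is unaffected by a relabeling of the states, so we may assume that one member of $\Wset$ is the identity. Each function $f$ is then convex. In this proof, primes denote right derivatives.

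On $J$, each $W\in\Wset$ is a concave and strictly increasing function of $f$. Hence, in the interior of $J$, the function $W$ is locally Lipschitz, $f'$ and $W'$ are positive and finite, and $W'/f'$ is nonincreasing. For $a<s<t<b$, define
\begin{align*}
\rho(s,t):=\sup\ \sum_{i=1}^k \log\frac{W_i'(s_i)}{W_i'(s_{i-1})},
\end{align*}
where the supremum is taken over all partitions $s=s_0<\dots<s_k=t$ and all $W_1,\dots,W_k\in\Wset$. Choosing the identity shows that $\rho\ge0$. A partition can be refined without changing its sum, so $\rho(r,t)=\rho(r,s)+\rho(s,t)$ for $r<s<t$. If $s$ and $t$ lie in the interior of $J$, then
\begin{align} \label{eq:rho}
\rho(s,t)\le\log f'(t)-\log f'(s).
\end{align}
By compactness and additivity, $\rho$ is finite. Thus $\rho(s,t)=\ell(t)-\ell(s)$ for a nondecreasing function $\ell:(a,b)\to\Rset$. Define
\begin{align*}
h(x):=\int_a^x e^{\ell(s)}\,ds .
\end{align*}
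The integrand is bounded near $a$. Near $b$, it is at most a constant multiple of the integrable function $f'$, by \eqref{eq:rho}. Hence $h$ is a scale.

Let $F$ be continuous on $X$ and locally Lipschitz on $(a,b)$. The quotient $(F(t)-F(s))/(h(t)-h(s))$ is a weighted average of $F'e^{-\ell}$ over $[s,t]$. Therefore, $F$ is $h$-convex if $F'e^{-\ell}$ is nondecreasing, and $h$-concave if it is nonincreasing.

For $W\in\Wset$, the trivial partition gives $W'(t)\le W'(s)e^{\rho(s,t)}$, which proves (i). A function $Q$ as in (ii) is convex, $Q'\ge0$, and $Q'/W'$ is nondecreasing for every $W\in\Wset$. Along any partition, it follows that
\begin{align*}
Q'(s_i)\ge Q'(s_{i-1})\,W_i'(s_i)/W_i'(s_{i-1}).
\end{align*}
Chaining these inequalities and taking the supremum gives $Q'(t)\ge Q'(s)e^{\rho(s,t)}$, which proves (ii).
\end{proof}

We can now state the main result.

\begin{thm} \label{thm:main}
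For any storage model, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The model is convexifiable.
\item Every instance has a convex reformulation.
\item The set $\Uset+\Rset_+^T$ is convex for every instance.
\item No arbitrage problem has a spurious local minimum.
\item Every arbitrage problem has a connected set of optimal solutions.
\end{enumerate}
\end{thm}

\begin{proof}
By Thm.~\ref{thm:reform}, (a) implies (b) and (c). Assume (b), and let $x\in\Xset$ be suboptimal. Choose preimages $z$ and $z^*$ of $x$ and of an optimal profile that attain the minimum in Definition~\ref{def:reform}. As $\theta\downarrow0$, the feasible profiles $\Phi((1-\theta)z+\theta z^*)$ converge to $x$ and cost strictly less than $x$. Hence (b) implies (d). The minimizers of a positive linear cost over $\Uset$ coincide with its minimizers over $\Uset+\Rset_+^T$. Hence (c) implies (e).

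It remains to derive (a) from either (d) or (e). In both cases, Lemma~\ref{lem:bad} shows that $g(x,\cdot)$ is $W$-convex on $[\alpha(x),\beta(x)]$ for all $x\in X$ and $W\in\Wset$. This interval is a neighborhood of $x$ in $X$, so Lemma~\ref{lem:sup} applies with $f=g(x,\cdot)$. We claim that the resulting scale $h$ convexifies the model.

We will twice use the following identity. If $\varphi$ is a proper, lower semicontinuous, convex, and nondecreasing function on a compact interval $I$, then
\begin{align} \label{eq:fenchel}
\varphi(s)=\sup_{\kappa>0}\Big\{\kappa s-\max_{r\in I}\,[\kappa r-\varphi(r)]\Big\},\quad s\in I.
\end{align}
This is the Fenchel--Moreau theorem \cite[Thm.~12.2]{rockafellar1970}, applied to the extension of $\varphi$ that is constant to the left of $I$ and infinite to its right. Negative slopes do not contribute, and the slope $\kappa=0$ may be omitted by continuity in $\kappa$.

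First, fix $W\in\Wset$ and $x\in X$. The function $s\mapsto G(x,W^{-1}(s))$ is constant up to $W(\alpha(x))$, convex and increasing from there to $W(\beta(x))$, and infinite thereafter. Thus \eqref{eq:fenchel} applies to it. Writing $x=h^{-1}(z)$, we obtain
\begin{align} \label{eq:mixed}
G\big(h^{-1}(z),W^{-1}(s)\big)=\sup_{\kappa>0}\big\{\kappa s-W^\kappa(h^{-1}(z))\big\}.
\end{align}
By Lemma~\ref{lem:value}, each $W^\kappa$ belongs to $\Wset$, and so it is $h$-concave. Hence the left-hand side of \eqref{eq:mixed} is jointly convex in $(z,s)$, for every $W\in\Wset$.

Next, for $\kappa>0$, define
\begin{align*}
Q^\kappa(y):=\min_{x\in X}\,\{\kappa h(x)+G(x,y)\}.
\end{align*}
This function is finite (take $x=y$), nondecreasing, and lower semicontinuous. Partial minimization preserves convexity, so \eqref{eq:mixed} shows that $Q^\kappa$ is $W$-convex for every $W\in\Wset$. A finite, convex, lower semicontinuous function on a compact interval is continuous. Therefore, Lemma~\ref{lem:sup}(ii) applies, and $Q^\kappa$ is $h$-convex.

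Finally, fix $y=h^{-1}(z')$. The function $z\mapsto G(h^{-1}(z),y)$ is proper, lower semicontinuous, and nonincreasing, and it is convex by \eqref{eq:mixed}. Applying \eqref{eq:fenchel} in the variable $s=-z$ gives
\begin{align*}
G_h(z,z')=\sup_{\kappa>0}\big\{Q^\kappa(h^{-1}(z'))-\kappa z\big\}.
\end{align*}
The right-hand side is a supremum of convex functions of $(z,z')$. Thus $G_h$ is convex.
\end{proof}

Thm.~\ref{thm:main} turns a property of infinitely many problems, of unbounded horizon, into a certificate that involves a single period. In this respect it resembles the construction of storage functions from optimal values in dissipativity theory \cite{willems1972}.

\section{Hardness of the Remaining Models} \label{sec:hardness}

A problem without a convex reformulation could still be easy to solve. In this section, we show that every model that is not convexifiable gives rise to hard scheduling problems.

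In addition to problem \eqref{eq:opt}, we consider a \emph{fleet problem}. Here, $n$ copies of the ESS start from the same state $x_0$, and their power profiles $u^1,\dots,u^n\in\Rset^m$ are chosen to minimize $\sum_{t=0}^{m-1}c_t(u^1_t,\dots,u^n_t)$, where each $c_t$ is convex and nondecreasing. If the model is convexifiable, then applying the construction of Thm.~\ref{thm:reform} to each unit turns this problem into a convex program.

We call a cost \emph{simple} if it is a sum of terms of the form $L(u)$ or $L(u)^+$, where each $L$ is a nondecreasing affine function of at most two power variables, with rational coefficients.

\begin{thm} \label{thm:hard}
Fix a storage model that is not convexifiable. There are $\epsilon>0$, a horizon $m$, and a state $x_0$ for which the following tasks are NP-hard.
\begin{enumerate}[(a)]
\item Approximate the optimal value of the fleet problem to within $\epsilon n$.
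\item Approximate the optimal value of problem \eqref{eq:opt} to within $\epsilon T$, when the only limits require that $x_t=x_0$ at given times.
\end{enumerate}
Both statements hold for simple costs whose coefficients belong to a fixed finite set.
\end{thm}

\begin{proof}
By Thm.~\ref{thm:main}, some arbitrage problem has a disconnected optimal set. Let $m$, $x_0$, $p$, and $\Uset$ be its horizon, initial state, prices, and set of feasible power profiles. Partition its optimal power profiles into two nonempty compact sets $\Omega_0$ and $\Omega_1$. Choose $v^0\in\Omega_0$ and $v^1\in\Omega_1$ to minimize $p^\top\max\{v^0,v^1\}$, and let $\overline v:=\max\{v^0,v^1\}$. These two profiles are distinct and have the same cost. Hence, for each $k\in\{0,1\}$, there is a period $t_k$ with $v^k_{t_k}>v^{1-k}_{t_k}$. Define
\begin{align*}
r_k(u)&:=\big(u_{t_k}-v^{1-k}_{t_k}\big)\big/\big(v^k_{t_k}-v^{1-k}_{t_k}\big),\\
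\pi(u)&:=p^\top(u-v^0)+\textstyle\sum_t(u_t-\overline v_t)^+ .
\end{align*}
Then $\pi\ge0$ on $\Uset$, $\pi(v^k)=0$, $r_k(v^k)=1$, and $r_k(v^{1-k})=0$.

Suppose that $u\in\Uset$ and $\pi(u)=0$. Then $u\in\Omega_k$ for some $k$, and $\max\{u,v^{1-k}\}\preceq\overline v$. By the choice of $v^0$ and $v^1$, this must be an equality, and so $r_k(u)=1$. Consequently, for any $\delta>0$, the function $\pi$ is bounded away from zero on the compact subset of $\Uset$ where $\max\{r_0,r_1\}\le1-\delta$. There is thus a constant $M\ge0$ such that
\begin{align} \label{eq:round}
\max\{r_0(u),r_1(u)\}\ge1-\delta-M\pi(u),\quad u\in\Uset.
\end{align}

Consider a graph with $n$ vertices and maximum degree three. Let $\nu$ be the least number of monochromatic edges in a two-coloring of its vertices. Since maximum cut is APX-hard on such graphs \cite{alimonti2000}, there is a constant $\gamma>0$ such that approximating $\nu$ to within $\gamma n$ is NP-hard. Take $\delta:=\gamma/8$, assign one unit to each vertex, and use the cost
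\begin{align} \label{eq:cost}
3M\sum_{i=1}^n\pi(u^i)+\sum_{\{i,j\}}\sum_{k=0}^1\big(r_k(u^i)+r_k(u^j)-1\big)^+,
\end{align}
where $\{i,j\}$ ranges over the edges. This cost is convex, nondecreasing, and separable across time.

Given a coloring, assign the profile $v^k$ to each vertex of color $k$. The cost \eqref{eq:cost} then equals the number of monochromatic edges. Conversely, given profiles $u^i\in\Uset$, color each vertex $i$ with an index $k$ that maximizes $r_k(u^i)$. By \eqref{eq:round}, each monochromatic edge $\{i,j\}$ contributes at least $1-2\delta-M\pi(u^i)-M\pi(u^j)$. Since all degrees are at most three, the total cost is at least $\nu-3\delta n$. The optimal value therefore lies in $[\nu-3\delta n,\nu]$.

The cost \eqref{eq:cost} has $O(n)$ terms, whose coefficients belong to a finite set that does not depend on the graph. As $\Uset$ is bounded, these coefficients can be replaced by fixed rational numbers, preserving monotonicity, in such a way that the cost changes by at most $\delta n$ on $\Uset^n$. The optimal value is then within $\gamma n/2$ of $\nu$. This proves (a) for every $\epsilon\le\gamma/2$.

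To prove (b), operate a single unit over $n$ consecutive blocks of $m+N$ periods, and require each block to start in state $x_0$. Let $u^i$ be the power profile over the first $m$ periods of block $i$, and use the same cost. From any state, the unit can return to $x_0$ in the remaining $N$ periods by moving toward it as fast as possible and then holding it. Thus $(u^1,\dots,u^n)$ ranges over all of $\Uset^n$, and (b) follows with $\epsilon=\gamma/(2(m+N))$.
\end{proof}

Note that the storage model is not part of the input in Thm.~\ref{thm:hard}. The hardness arises from the coupling between units or between periods, and the theorem makes no claim about a single unit with a cost that is separable across time.

\section{Tests for Convexifiability} \label{sec:tests}

In this section, we show how to find a convexifying scale, or to prove that none exists. We begin with models that have \emph{no self-discharge}, meaning that $g(x,x)=0$ for all $x$. For such a model, we define the \emph{stored energy} $E(y)$ as the infimum of $\Delta\sum_t u_t$ over all profiles, of any length, that lead from $a$ to $y$.

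\begin{thm} \label{thm:energy}
Suppose that a model with no self-discharge is convexified by $h$. Then there are constants $0<\kappa^d\le\kappa^c$ such that, for every $x\in(a,b)$,
\begin{align} \label{eq:limits}
\lim_{y\downarrow x}\frac{g(x,y)}{h(y)-h(x)}=\kappa^c,\quad \lim_{y\uparrow x}\frac{g(x,y)}{h(y)-h(x)}=\kappa^d .
\end{align}
Moreover, $E=\Delta\kappa^c\,(h-h(a))$. In particular, a model with no self-discharge is convexifiable if and only if $E$ is a convexifying scale.
\end{thm}

\begin{proof}
Let $z$ be an interior point of $h(X)$. Then $(z,z)$ is interior to the domain of $G_h$, so the subdifferential there is nonempty and compact. Since $G_h$ vanishes on the diagonal, every subgradient has the form $(-\kappa,\kappa)$. The subgradient inequality reads
\begin{align} \label{eq:subgrad}
G(x,y)\ge\kappa\,(h(y)-h(x))\quad\text{for all }x,y\in X,
\end{align}
which does not involve $z$. The admissible values of $\kappa$ therefore form an interval $[\kappa^d,\kappa^c]$ that is independent of $z$. We have $\kappa^d>0$, because $G(x,y)<0$ when $y<x$. The directional derivatives of $G_h$ along $(0,1)$ and $(0,-1)$ are $\kappa^c$ and $-\kappa^d$ \cite[Thm.~23.4]{rockafellar1970}, which proves \eqref{eq:limits}.

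Summing \eqref{eq:subgrad} along a profile gives $E(y)\ge\Delta\kappa^c(h(y)-h(a))$. Equality is clear for $y=a$. For $y>a$, let $a<x'<y'<y$. As $\delta\downarrow0$, the quotient $G_h(z,z+\delta)/\delta$ decreases to $\kappa^c$. By Dini's theorem, it does so uniformly on $[h(x'),h(y')]$. Moving from $x'$ to $y'$ in small steps thus takes an amount of energy arbitrarily close to $\Delta\kappa^c(h(y')-h(x'))$. As $x'\downarrow a$ and $y'\uparrow y$, the transitions $(a,x')$ and $(y',y)$ become admissible, and their powers tend to zero. This proves the reverse inequality.
\end{proof}

Thm.~\ref{thm:energy} explains the success of the energy variables used in \cite{altaha2024,murgovski2012}. Without self-discharge, if they fail, then so does every reformulation in the sense of Definition~\ref{def:reform}, on some instance.

To allow for self-discharge, we consider a smooth storage element behind a converter with constant efficiencies and ratings. We call a model \emph{regular} if $g=\psi\circ P$, where $\psi$ is given by \eqref{eq:psi} and the following two conditions hold. First, $P$ is twice continuously differentiable near $D$, with partial derivatives $P_x<0<P_y$ on $D$. Second, there are constants $\underline P<\overline P$ such that $\underline P\le P\le\overline P$ on $D$, with $P(x,\alpha(x))=\underline P$ whenever $\alpha(x)>a$, and $P(x,\beta(x))=\overline P$ whenever $\beta(x)<b$.

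\begin{thm} \label{thm:lmi}
A scale $h$ convexifies a regular model if and only if it has a positive derivative, $\log h'$ is Lipschitz, and $w:=h''/h'$ satisfies
\begin{align} \label{eq:lmi}
\begin{bmatrix} P_{xx}-w(x)P_x & P_{xy}\\ P_{xy} & P_{yy}-w(y)P_y\end{bmatrix}\succeq0
\end{align}
for almost every $(x,y)\in D$. Hence, the model is convexifiable if and only if the linear matrix inequality \eqref{eq:lmi} has a bounded measurable solution $w:X\to\Rset$.
\end{thm}

\begin{proof}
Define $P_h$ from $P$ in the same way as $G_h$ from $G$. If $\log h'$ is Lipschitz, then $P_h$ has a locally Lipschitz gradient. By the chain rule, its Hessian is almost everywhere the matrix in \eqref{eq:lmi}, multiplied on both sides by $\mathrm{diag}(1/h'(x),1/h'(y))$.

Suppose that $h$ convexifies the model, and let $s\in X$. Choose $\xi$ and $\zeta$ close to $s$ such that $P(\xi,s)\ne0$ and $P(s,\zeta)\neq0$. Near $s$, the functions $f_1:=P(\xi,\cdot)$ and $f_2:=-P(\cdot,\zeta)$ are positive multiples of $G(\xi,\cdot)$ and $-G(\cdot,\zeta)$. Thus $h$ is locally a concave function of $f_1$ and a convex function of $f_2$. In the interior of $X$, it is therefore locally Lipschitz with a positive right derivative $h'$, and the increments of $\log h'$ near $s$ lie between those of $\log f_2'$ and $\log f_1'$. By compactness, $\log h'$ is Lipschitz. Outside the null set $\partial D\cup\{P=0\}$, the function $P$ is locally a positive multiple of $G$ on $D$. Hence $P_h$ is locally convex there, and \eqref{eq:lmi} follows.

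Conversely, suppose that \eqref{eq:lmi} holds. Then $P_h$ is convex on the image of every rectangle with nonempty interior contained in $D$. Let $\hat P(x,y)$ be the value of $P(x,\cdot)$ at the point of $[\alpha(x),\beta(x)]$ nearest to $y$. This function is continuous on $X^2$, and it equals $\underline P$ or $\overline P$ outside $D$. For $\underline P<v_1<v_2<\overline P$, consider the compact set
\begin{align*}
K:=\{(z,z',v)\in h(X)^2\times[v_1,v_2]\mid \hat P_h(z,z')\le v\}.
\end{align*}
This set is locally convex. Near a point with $\hat P_h<v$, it coincides with a box. Near a point with $\hat P_h=v$, all transitions lie in $D$, so $\hat P_h=P_h$ is convex. The set $K$ is also connected. By (A2) and (A3), any of its points can be joined to $(h(b),h(a),v_2)$ within $K$ by raising $v$, then lowering $z'$, and then raising $z$.

The Tietze--Nakajima theorem states that a closed, connected, locally convex subset of a Euclidean space is convex \cite{valentine1964}. Hence $K$ is convex. Letting $v_1\downarrow\underline P$ and $v_2\uparrow\overline P$, we find that $\{\hat P_h<\overline P\}$ is a convex set on which $\hat P_h$ is convex. Since $\{\hat P<\overline P\}$ lies between $\{y<\beta(x)\}$ and $\{y\le\beta(x)\}$, its closure is the domain of $G$. On that domain, $G=\psi\circ\hat P$. As $\hat P$ is continuous and $\psi$ is convex and increasing, $G_h$ is convex.
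\end{proof}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lllll}
\hline\hline
& \textbf{Storage model} & \textbf{Power $g(x,y)$} & \textbf{Convexifiable if and only if} & \textbf{Scale $h(x)$}\\ \hline
(a) & Constant efficiencies \cite{altaha2024} & $\psi((y-\lambda x)/\Delta)$ & Always & $x$\\ \hline
(b) & State-dependent efficiencies & $\frac1\Delta\big(\int_x^y 1/\eta^c\big)^+ + \frac1\Delta\big(\int_x^y\eta^d\big)^-$ & $\eta^c(x)\,\eta^d(x)$ is constant & $\int_a^x 1/\eta^c$\\ \hline
(c) & Equivalent-circuit battery & $\psi\big(\frac1\Delta\int_x^yV+\frac{R}{\Delta^2}(y-x)^2\big)$ & $V$ is concave & $\int_a^xV$\\ \hline
(d) & Pumped hydro, $|y-x|\le\theta$ & $\psi\big(\frac1\Delta\int_x^yH\big)$ & $H(x+\theta)/H(x)$ is nonincreasing & $\int_a^xH$\\ \hline\hline
\end{tabular}
\caption{Exact conditions for four storage models. When the condition holds, problem \eqref{eq:reform} is convex in the given scale. When it fails, Thm.~\ref{thm:hard} applies.}
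\label{tab:examples}
\end{table*}

\subsection{Discussion}

Table~\ref{tab:examples} applies these tests to four models. In example (a), the function $P$ is linear, so $w=0$ solves \eqref{eq:lmi}. We now derive the other entries.

In example (b), the efficiencies $\eta^c,\eta^d:X\to(0,1]$ are continuous, and the power is restricted to $[-\underline u,\overline u]$ with $\underline u,\overline u>0$. If $h$ convexifies the model, then \eqref{eq:limits} shows that its right and left derivatives are $1/(\Delta\kappa^c\eta^c(x))$ and $\eta^d(x)/(\Delta\kappa^d)$. These agree almost everywhere, since $h$ is monotone. By continuity, the round-trip efficiency $\eta:=\eta^c\eta^d$ is constant. Conversely, if $\eta$ is constant, take $h(x)=\int_a^x1/\eta^c$ and write $v=(z'-z)/\Delta$. Then $G_h=\max\{v,\eta v,-\underline u\}$ on the domain $v\le\overline u$, which is convex. This condition is analogous to the sufficient condition on bids in \cite{chen2022}. Here it is also necessary: any variation in the round-trip efficiency, however small, produces spurious local minima for some horizon and prices.

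In example (c), the state is the charge, the resistance $R>0$ is constant, and the current $i=(y-x)/\Delta$ is constant within each period. The open-circuit voltage $V$ is positive, nondecreasing, and twice continuously differentiable. The terminal power $P=\frac1\Delta\int_x^yV+Ri^2$ is restricted to $[\underline P,\overline P]$, where $-V(a)^2/(4R)<\underline P<0<\overline P$. The battery operates on the branch $i>-V(a)/(2R)$. We have $P_x<0<P_y$ on this branch and $P<\underline P$ at its end, so the model is regular. Since $\psi(v)\ge v/\eta^c$, and the resistive loss vanishes under slow charging, $E(y)=(1/\eta^c)\int_a^yV$. By Thm.~\ref{thm:energy}, the only candidate in \eqref{eq:lmi} is $w=V'/V$. With $L(x,y):=V(x)+V'(x)(y-x)$, the inequality becomes
\begin{align*}
\frac{2R}{\Delta^2}\begin{bmatrix} L(x,y)/V(x) & -1\\ -1 & L(y,x)/V(y)\end{bmatrix}\succeq0 .
\end{align*}
If $V$ is concave, then $L(x,y)\ge V(y)$ and $L(y,x)\ge V(x)$, and the inequality holds. Otherwise, $V''>0$ on some interval. For distinct nearby points of that interval, $0<L(x,y)<V(y)$ and $0<L(y,x)<V(x)$, so the determinant is negative. The affine voltage curves of \cite{murgovski2012} thus lie exactly on the boundary of the convexifiable class. Remarkably, the criterion does not depend on the resistance, the ratings, the converter efficiencies, or the length of a period.

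In example (d), the state is the volume of water, and $H$ is the head, expressed as energy per unit volume. It is continuous, positive, and nondecreasing. The volume moved in a period is at most $\theta\in(0,b-a)$, so the power limits depend on the state. By Thm.~\ref{thm:energy}, it suffices to test $h(x)=\int_a^xH$. Let $\alpha_h:=h\circ\alpha\circ h^{-1}$ and $\beta_h:=h\circ\beta\circ h^{-1}$. Then
\begin{align*}
G_h(z,z')=\psi\big((\max\{z',\alpha_h(z)\}-z)/\Delta\big)
\end{align*}
on the domain $z'\le\beta_h(z)$. The slope of $\beta_h$ at $h(x)$ is $H(x+\theta)/H(x)$ for $x<b-\theta$, and zero thereafter. Hence the domain is convex if and only if this ratio is nonincreasing. In that case $\alpha_h$ is convex, because its slope is zero for $x<a+\theta$ and $H(x-\theta)/H(x)$ thereafter. It follows that $G_h$ is convex. The condition holds whenever the head is log-concave in the volume.

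Finally, energy variables can fail for a convexifiable model with self-discharge. Let $x\in[0,1]$ be the energy content, and take $\Delta=1$, $D=X^2$, and $P(x,y)=e^{y-\Lambda(x)}-1$. Here, $\Lambda(x)=0.75x+0.005x^2$ is the energy retained after an idle period. For a constant $w<1$, the inequality \eqref{eq:lmi} reduces to
\begin{align*}
\Lambda''\le w\Lambda'\big(1-\Lambda'/(1-w)\big).
\end{align*}
This fails for $w=0$. It holds for $w=0.1$, since $\Lambda''=0.01$ and $\Lambda'\in[0.75,0.76]$. This model is therefore not convex in its energy $x$, but it is convex in the variable $e^{x/10}$.

\section{Conclusion} \label{sec:conclusion}

We have shown that a storage model with a scalar state either becomes convex after a single rescaling of its state-of-charge, or has spurious local minima and is NP-hard to schedule. We have also provided exact tests that distinguish the two cases. Our results concern time-invariant devices and nondecreasing costs. They do not cover the costs that are not monotone in the discharging power, which \cite{altaha2024} allows for constant efficiencies. Whether a similar dichotomy holds for nonlinear models with several states, such as charge and temperature, is left open.

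\end{document}
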